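\documentclass[11pt,reqno]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\kl}{\mathsf{kl}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\CP}{C_{\mathrm{P}}}
\newcommand{\CLS}{C_{\mathrm{LS}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Sharp log-Sobolev inequalities for the posteriors of the Expectation Maximization algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
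\maketitle

\begin{abstract}
The extended log-Sobolev inequality guarantees that the Expectation Maximization (EM) algorithm needs few iterations. We ask what it guarantees about the posteriors those iterations must compute. For a model with extended log-Sobolev constant $\lambda$ and condition number $\kappa$, we prove that every posterior satisfies an ordinary log-Sobolev inequality with constant at most $\lambda^{-1}\exp\{C\kappa(1+\Delta)\}$, where $\Delta$ is the gap to the maximal log-likelihood. The bound is dimension-free, needs no concavity, and its exponent is optimal up to the universal constant $C$. At a unique maximum likelihood estimate the worst case drops to $\{1/2+o(1)\}\lambda^{-1}\log\kappa$. We deduce a characterization of the extended inequality on level sets of the likelihood. We also show that a single EM iteration can require exponentially many evaluations of the model, even when $\kappa$ is close to one.
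\end{abstract}

\section{Introduction}

\subsection{The posteriors of the EM algorithm}

Let $\rho_\theta(x)=e^{\ell(\theta,x)}$ be the joint density of latent variables $x\in\R^{d_x}$ and a fixed data set, under a parameter $\theta\in\R^{d_\theta}$. The marginal likelihood is $Z_\theta=\int\rho_\theta(x)dx$ and the posterior is $\pi_\theta=\rho_\theta/Z_\theta$. We identify measures with their densities, write $q(h)=\int h\,dq$, and set
\[
Z_\star:=\sup_\theta Z_\theta,\qquad \Delta(\theta):=\log (Z_\star/Z_\theta),\qquad s_\theta(x):=\nabla_\theta\ell(\theta,x).
\]
The EM algorithm \citep{DLR} reduces the deficit $\Delta$ through the iteration
\begin{equation}\label{eq:em}
\theta_{k+1}\in\argmax_\theta\int\ell(\theta,x)\pi_{\theta_k}(dx),
\end{equation}
which is alternating minimization of the free energy $F(\theta,q)=\KL(q\|\pi_\theta)-\log Z_\theta$ \citep{NH}. \citet[Proposition 4]{CJ} proved that if the model satisfies an \emph{extended log-Sobolev inequality} with constant $\lambda$, and $\nabla\ell$ is $L$-Lipschitz in $\theta$, then
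\begin{equation}\label{eq:rate}
\Delta(\theta_k)\le(1-1/\kappa)^k\Delta(\theta_0),\qquad\kappa:=L/\lambda .
\end{equation}

This bound counts iterations. Each iteration is an integral against $\pi_{\theta_k}$, and the usual guarantee that such an integral can be approximated by sampling is an \emph{ordinary} log-Sobolev inequality for $\pi_{\theta_k}$ \citep{VW}. Does the extended inequality imply the ordinary one, and at what price? We show that it does, for every $\theta$, and we determine the price.

\subsection{Relevant literature}

The extended inequality is due to \citet{CKPJ}. They show that it implies a Polyak--{\L}ojasiewicz inequality for $\Delta$, and that it reduces to the ordinary inequality when $\pi_\theta$ does not depend on $\theta$. When the maximizer $\theta_\star$ is unique, their extended Talagrand inequality gives Talagrand's inequality for $\pi_{\theta_\star}$, and hence a Poincar\'e inequality \citep{OV}. We know of no earlier result that deduces log-Sobolev inequalities for parameter-dependent posteriors. Analyses that need the posteriors to mix well impose separate hypotheses \citep{DB,SA}, and two-scale criteria \citep{OR} run in the opposite direction, from the conditional distributions to the whole.

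Polyak--{\L}ojasiewicz inequalities have been linked to log-Sobolev inequalities at low temperature by \citet{CS}, and for systems of many particles by \citet{Mon} and \citet{DGR}. Those results concern a limiting regime of a fixed model. Ours concern the posteriors themselves and hold uniformly over models.

Each $\pi_\theta$ is a log-Lipschitz perturbation of some $\pi_{\theta_\star}$. Once the inequality is known at the maximizers, perturbation theory \citep{AS,CG,Gross} therefore transfers it to other parameters. This route gives the wrong order. The Lipschitz constant $M$ can be as large as $L(\Delta/\lambda)^{1/2}$, and multiplying a Gaussian of variance $1/\lambda$ by $e^{M|x|}$ creates a barrier of height $M^2/2\lambda=\kappa^2\Delta/2$. The true exponent is $\kappa\Delta$.

\subsection{From the extended inequality to the ordinary one}

For a probability measure $\pi$ with a positive $C^2$ density, let $\E_\pi(f)=\pi(\norm{\nabla f}^2)$ and let $H^1(\pi)$ be the associated Sobolev space, in which $C_c^\infty$ is dense. The relative Fisher information is $I(q\|\pi)=4\E_\pi(f)$ if $q=f^2\pi$ with $f\in H^1(\pi)$, and is infinite otherwise. The Poincar\'e and log-Sobolev constants $\CP(\pi)\le\CLS(\pi)$ are the smallest numbers such that
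\[
\Var_\pi(f)\le\CP(\pi)\E_\pi(f),\qquad 2\KL(q\|\pi)\le\CLS(\pi)I(q\|\pi)\qquad\text{for all } f,q.
\]

\begin{definition}[\citealp{CKPJ}]
The model satisfies the extended log-Sobolev inequality with constant $\lambda>0$ if, for all $\theta$ and all $q$ with finite second moments,
\begin{equation}\label{eq:xlsi}
2\lambda\{\KL(q\|\pi_\theta)+\Delta(\theta)\}\le I(\theta,q):=I(q\|\pi_\theta)+\norm{q(s_\theta)}^2 .
\end{equation}
\end{definition}

\begin{assumption}\label{ass}
(i) $\ell$ is $C^2$, $Z_\star<\infty$, and each $\pi_\theta$ has finite second moments. (ii) $\nabla\ell=(\nabla_\theta\ell,\nabla_x\ell)$ is $L$-Lipschitz in $\theta$, uniformly in $x$. (iii) Inequality \eqref{eq:xlsi} holds with a constant $\lambda\in(0,L]$.
\end{assumption}

These conditions follow from the hypotheses of \citet[Corollary 5]{CJ}, after enlarging $L$ to $\lambda$ if necessary. They place no bound on $\nabla_x^2\ell$.

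The difficulty is the last term of \eqref{eq:xlsi}, which can be $\kappa$ times the left-hand side and so cannot be absorbed. In fact the Euclidean analogue of our claim is false. The function $x^2+(\theta-3\sin x)^2$ satisfies a Polyak--{\L}ojasiewicz inequality, being the squared norm of a bi-Lipschitz diffeomorphism, yet its slice $\theta=0$ has spurious local minima. Our proof uses an operation with no Euclidean counterpart, namely mixing two probability measures.

Let $\mathsf C(\kappa,r)$ be the supremum of $\lambda\CLS(\pi_\theta)$ over all models, in all dimensions, that satisfy Assumption~\ref{ass} with $L/\lambda\le\kappa$, and over all $\theta$ with $\Delta(\theta)\le r$. Let $\mathsf C_{\mathrm u}(\kappa,r)$ be the same supremum over models in which $Z_\theta$ has a unique maximizer. Throughout, $c$ and $C$ are positive universal constants whose values may change.

\begin{theorem}\label{thm:main}
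For all sufficiently large $\kappa$ and all $r\ge0$,
\begin{equation}\label{eq:main}
e^{c\kappa(1+r)}\le\mathsf C(\kappa,r)\le e^{C\kappa(1+r)} .
\end{equation}
The upper bound holds for every $\kappa\ge1$. Both bounds also hold for $\mathsf C_{\mathrm u}(\kappa,r)$ when $r\ge8$, whereas
\begin{equation}\label{eq:main2}
\mathsf C_{\mathrm u}(\kappa,0)=\{\tfrac12+o(1)\}\log\kappa\qquad\text{as }\kappa\to\infty .
\end{equation}
\end{theorem}

Thus the relaxation time of a posterior is at most a power of the likelihood ratio $Z_\star/Z_\theta$, and the power is of the order of the condition number in \eqref{eq:rate}. At a maximizer, uniqueness makes the difference between a logarithmic and an exponential loss.

Section~\ref{sec:upper} proves the upper bounds and draws consequences for EM. Appendix~\ref{app:lower} proves the lower bounds, using models with $d_\theta=d_x=1$.

We use the Bakry--\'Emery criterion, the Holley--Stroock lemma and the following standard facts \citep[Chapters 5 and 9]{BGL}. If $h$ is $K$-Lipschitz, then
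\begin{equation}\label{eq:transport}
\norm{q(h)-\pi(h)}^2\le2K^2\CLS(\pi)\KL(q\|\pi)\le K^2\CLS(\pi)^2I(q\|\pi).
\end{equation}
Rothaus' lemma states that $\Ent_\pi(f^2)\le\Ent_\pi[\{f-\pi(f)\}^2]+2\Var_\pi(f)$ on any probability space. Finally, suppose that $\pi$ satisfies the \emph{defective} inequality $\KL(q\|\pi)\le(\tau/2)I(q\|\pi)+D$ for all $q$. Then Rothaus' lemma and Gross' theorem give, respectively,
\begin{equation}\label{eq:standard}
\CLS(\pi)\le\tau+(1+D/2)\CP(\pi),\qquad \norm{P_{(\tau/2)\log3}}_{L^2(\pi)\to L^4(\pi)}\le e^{D/4},
\end{equation}
where $(P_t)$ is the semigroup associated with $\E_\pi$.

\section{Log-Sobolev inequalities for the posteriors}\label{sec:upper}

Assumption~\ref{ass} is in force in this section unless stated otherwise. We first prove a defective inequality, which reduces the problem to bounding Poincar\'e constants. We then compare these along the path of an EM-type algorithm, and finally bound them at the end of the path.

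\subsection{A defective inequality}

Assumption~\ref{ass}(ii) bounds the mixed second derivatives of $\ell$, so $s_\theta$ is $L$-Lipschitz in $x$. It also gives
\begin{equation}\label{eq:taylor}
|\ell(\theta+u,x)-\ell(\theta,x)-\ip{u}{s_\theta(x)}|\le L\norm u^2/2 .
\end{equation}

\begin{lemma}\label{lem:basic}
Let $g(\theta):=\pi_\theta(s_\theta)$.
\begin{enumerate}
\item[(a)] For all $u$, $\pi_\theta(e^{\ip u{s_\theta}})\le e^{\Delta(\theta)+L\norm u^2/2}$. For all $q$ of finite relative entropy, $\norm{q(s_\theta)}^2\le2L\{\KL(q\|\pi_\theta)+\Delta(\theta)\}$.
\item[(b)] If $w\ge0$ is bounded and not a.e.\ zero, then $\Psi_w(\theta):=\Delta(\theta)-\log\pi_\theta(w)$ is differentiable, with gradient $-q(s_\theta)$ for $q\propto w\pi_\theta$.
\item[(c)] $2\lambda\Delta(\theta)\le\norm{g(\theta)}^2\le2L\{\Delta(\theta)-\Delta(\theta+g(\theta)/L)\}\le2L\Delta(\theta)$.
\end{enumerate}
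\end{lemma}

\begin{proof}
By \eqref{eq:taylor}, $\pi_\theta(e^{\ip u{s_\theta}})\le e^{L\norm u^2/2}Z_{\theta+u}/Z_\theta$, which gives the first bound in (a). The entropy inequality then yields $\ip u{q(s_\theta)}\le\KL(q\|\pi_\theta)+\Delta(\theta)+L\norm u^2/2$, and we take $u=q(s_\theta)/L$. For (b), \eqref{eq:taylor} gives
\[
|\Psi_w(\theta+u)-\Psi_w(\theta)+\log q(e^{\ip u{s_\theta}})|\le L\norm u^2/2,
\]
and the moment generating function is finite by (a). For $w=1$, Jensen's inequality turns this into $\Delta(\theta+u)\le\Delta(\theta)-\ip u{g(\theta)}+L\norm u^2/2$. Taking $u=g(\theta)/L$ gives the upper bounds in (c). The lower bound is \eqref{eq:xlsi} with $q=\pi_\theta$.
\end{proof}

To deal with the last term of \eqref{eq:xlsi}, we replace $q$ by $(1-\epsilon)\pi_\theta+\epsilon q$. Its contribution to that term is then quadratic in $\epsilon$, while its contribution to the entropy stays nearly linear. Define
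\[
D_\star:=2\log(4e\kappa),\qquad D(\theta):=D_\star+8\kappa\norm{g(\theta)}^2/\lambda .
\]
Since $\kappa\ge1$, and by Lemma~\ref{lem:basic}(c),
\begin{equation}\label{eq:D}
4.7\le D_\star\le5\kappa,\qquad D_\star+16\Delta(\theta)\le D(\theta)\le D_\star+16\kappa^2\Delta(\theta).
\end{equation}

\begin{lemma}\label{lem:defective}
For all $\theta$ and $q$,
\begin{equation}\label{eq:defective}
\KL(q\|\pi_\theta)\le I(q\|\pi_\theta)/\lambda+D(\theta).
\end{equation}
If $\Delta(\theta)=0$ then, for every $\eta\in(0,1)$, we also have
\begin{equation}\label{eq:defective2}
(1-\eta)\KL(q\|\pi_\theta)\le I(q\|\pi_\theta)/(2\lambda)+\log(e\kappa/\eta).
\end{equation}
\end{lemma}

\begin{proof}
By density and lower semicontinuity of the entropy, we may take $q=f^2\pi_\theta$ with $f\in C_c^\infty$. Let $K=\KL(q\|\pi_\theta)$ and $q_\epsilon=(1-\epsilon)\pi_\theta+\epsilon q$. Convexity gives $I(q_\epsilon\|\pi_\theta)\le\epsilon I(q\|\pi_\theta)$. Since $(a+b)\log(a+b)\ge a\log a+b\log b$,
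\[
\KL(q_\epsilon\|\pi_\theta)\ge(1-\epsilon)\log(1-\epsilon)+\epsilon\log\epsilon+\epsilon K\ge\epsilon\{K-\log(e/\epsilon)\}.
\]
Applying \eqref{eq:xlsi} to $q_\epsilon$, and suppressing the argument $\theta$, we get
\[
2\lambda\epsilon\{K-\log(e/\epsilon)\}+2\lambda\Delta\le\epsilon I(q\|\pi_\theta)+\norm{(1-\epsilon)g+\epsilon q(s_\theta)}^2 .
\]
By Lemma~\ref{lem:basic}(a) the last term is at most $2\norm g^2+4L\epsilon^2(K+\Delta)$. The choice $\epsilon=1/(4\kappa)$ makes $4L\epsilon^2=\lambda\epsilon$ and gives \eqref{eq:defective}. If $\Delta=0$ then $g=0$, the last term is at most $2L\epsilon^2K$, and $\epsilon=\eta/\kappa$ gives \eqref{eq:defective2}.
\end{proof}

\subsection{Poincar\'e constants along first-order EM}

By \eqref{eq:defective}, a bounded subset of $H^1(\pi_\theta)$ has uniformly integrable squares. By Rellich's theorem it is therefore relatively compact in $L^2(\pi_\theta)$. Hence $\CP(\pi_\theta)$ is finite, and there is an eigenfunction $f$ with mean zero and unit variance such that
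\begin{equation}\label{eq:eigen}
\pi_\theta(\ip{\nabla f}{\nabla h})=\gamma\,\pi_\theta(fh)\quad\text{for all }h\in H^1(\pi_\theta),\qquad\gamma:=1/\CP(\pi_\theta).
\end{equation}
It is $C^1$ by elliptic regularity. The quantity we have to bound is
\[
B(\theta):=\max[0,\log\{\lambda\CP(\pi_\theta)\}].
\]
We show that a slow eigenfunction at $\theta$ remains a slow test function at nearby parameters. The main step is a weighted energy estimate in the manner of \citet{Agmon}.

\begin{lemma}\label{lem:eigen}
Suppose that $B(\theta)>0$, let $f$ be as in \eqref{eq:eigen}, and put $A=D(\theta)+B(\theta)$. Then $\norm f_{L^4(\pi_\theta)}\le3e^{D(\theta)/4}$ and, whenever $L\norm u^2\le A$,
\begin{equation}\label{eq:two}
\frac1{Z_\theta}\int\norm{\nabla f}^2\rho_{\theta+u}\le\gamma e^{3.5\sqrt{LA}\norm u},\qquad
\inf_{m\in\R}\frac1{Z_\theta}\int(f-m)^2\rho_{\theta+u}\ge e^{-2.5\sqrt{LA}\norm u}.
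\end{equation}
\end{lemma}

\begin{proof}
We drop $\theta$ from the notation. Here $\gamma=\lambda e^{-B}<\lambda$. As $P_tf=e^{-\gamma t}f$, the $L^4$ bound follows from \eqref{eq:standard} with $\tau=2/\lambda$.

For bounded Lipschitz $\phi$, take $h=\phi^2f$ in \eqref{eq:eigen}. Young's inequality gives
\[
\pi(\phi^2\norm{\nabla f}^2)\le2\gamma\,\pi(\phi^2f^2)+4\pi(f^2\norm{\nabla\phi}^2).
\]
Fix $v$ with $L\norm v^2=A$ and choose $\phi^2=\exp\{\min(\ip vs,R)\}$, so that $4\norm{\nabla\phi}^2\le LA\phi^2$. Let $\nu$ be the probability measure $\gamma^{-1}\norm{\nabla f}^2\pi$. Letting $R\to\infty$, and then using Cauchy--Schwarz and Lemma~\ref{lem:basic}(a),
\[
\nu(e^{\ip vs})\le(2+\kappa Ae^B)\,\pi(f^2e^{\ip vs})\le9(2+\kappa Ae^B)e^{D/2+\Delta/2+A}\le2Ae^{2A+A/32}\le e^{3A}.
\]
The last two steps use $\kappa\le e^{D/2}/(4e)$, $\Delta\le D/16$ and $A\ge4$. Any $u$ with $L\norm u^2\le A$ equals $tv$ for such a $v$, with $t=\norm u\sqrt{L/A}\le1$. Jensen's inequality gives $\nu(e^{\ip us})\le e^{3At}=e^{3\sqrt{LA}\norm u}$. Since $L\norm u^2\le\sqrt{LA}\norm u$, the first bound in \eqref{eq:two} follows from \eqref{eq:taylor}.

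For the second, let $q=(f-m)^2\pi/(1+m^2)$. Then $I(q\|\pi)\le4\gamma\le4\lambda$, so \eqref{eq:defective} and \eqref{eq:D} give $\KL(q\|\pi)+\Delta\le4+D+\Delta\le2D$. Hence $\norm{q(s)}\le2\sqrt{LA}$ by Lemma~\ref{lem:basic}(a). By \eqref{eq:taylor} and Jensen's inequality,
\[
\frac1{Z_\theta}\int(f-m)^2\rho_{\theta+u}\ge\exp\{\ip u{q(s)}-L\norm u^2/2\}\ge e^{-2.5\sqrt{LA}\norm u}.\qedhere
\]
\end{proof}

The $L^4$ bound, \eqref{eq:taylor} and Lemma~\ref{lem:basic}(a) also show that $f\in L^2(\pi_{\theta+u})$. We may therefore test the Poincar\'e inequality of $\pi_{\theta+u}$ with $f$, which gives
\begin{equation}\label{eq:step}
B(\theta)\le B(\theta+u)+6\norm u\sqrt{L\{D(\theta)+B(\theta)\}}\qquad\text{if }L\norm u^2\le D(\theta).
\end{equation}
This holds trivially when $B(\theta)=0$. We sum \eqref{eq:step} along the first-order EM iterates $\vartheta_{k+1}=\vartheta_k+g(\vartheta_k)/L$. The defect is large only where the likelihood is steep, and these iterates cannot travel far in such a region. This is why the resulting exponent is linear in $\kappa$.

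\begin{proposition}\label{pr:path}
Started from any $\vartheta_0=\theta$, the iterates converge to a maximizer $\theta_\star$ with $\lambda\norm{\theta-\theta_\star}^2\le8\Delta(\theta)$, and
\begin{equation}\label{eq:path}
\sqrt{D_\star+B(\theta)}\le\sqrt{D_\star+B(\theta_\star)}+19\sqrt{\kappa\Delta(\theta)} .
\end{equation}
\end{proposition}

\begin{proof}
Write $\Delta_k=\Delta(\vartheta_k)$, $B_k=B(\vartheta_k)$ and $r_k=\sqrt L\norm{\vartheta_{k+1}-\vartheta_k}$. Lemma~\ref{lem:basic}(c) reads $2\Delta_k/\kappa\le r_k^2\le2(\Delta_k-\Delta_{k+1})$. Dividing the upper bound by the square root of the lower one gives $r_k\le\sqrt{8\kappa}(\sqrt{\Delta_k}-\sqrt{\Delta_{k+1}})$, which also holds if $\Delta_k=0$. Thus
\begin{equation}\label{eq:length}
\textstyle\sum_kr_k^2\le2\Delta_0,\qquad\sum_kr_k\le\sqrt{8\kappa\Delta_0},
\end{equation}
and $\Delta_k\to0$. This proves the first claim.

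Since $D(\vartheta_k)=D_\star+8\kappa^2r_k^2\ge r_k^2$, inequality \eqref{eq:step} applies to every step and gives
\[
B_k\le B_{k+1}+6r_k\sqrt{D_\star+B_k}+17\kappa r_k^2 .
\]
For large $k$ it also applies with $u=\theta_\star-\vartheta_k$, and shows that $\limsup_kB_k\le B(\theta_\star)$. Hence $X:=\sup_k\sqrt{D_\star+B_k}$ is finite. Put $X_\star=\sqrt{D_\star+B(\theta_\star)}$ and $y=\sqrt{\kappa\Delta_0}$. Summing the last display from any index onwards and using \eqref{eq:length}, we get $X^2\le X_\star^2+17yX+34y^2$. This implies $X\le X_\star+19y$.
\end{proof}

\subsection{Posteriors at a maximizer}

It remains to bound $B(\theta_\star)$. The idea is to reweight the model by a function of $x$ and then optimize over $\theta$ again. By Lemma~\ref{lem:basic}(b), this makes the last term of \eqref{eq:xlsi} small. Part (a) below also follows, under slightly stronger regularity, from the extended Talagrand inequality of \citet{CKPJ}.

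\begin{proposition}\label{pr:max}
Let $\theta_\star$ be a maximizer of $Z_\theta$. (a) If it is the only one, then $B(\theta_\star)=0$. (b) In general, $B(\theta_\star)\le500\kappa$.
\end{proposition}

\begin{proof}
(a) Let $f\in C_c^\infty$ and $w=e^{\epsilon f}$ with $\epsilon>0$. We have $|\Psi_w-\Delta|\le\epsilon\norm f_\infty$, and $\Delta(\theta)\ge\lambda\norm{\theta-\theta_\star}^2/8$ by Proposition~\ref{pr:path}. So $\Psi_w$ has a minimizer $\theta_\epsilon$, and $\theta_\epsilon\to\theta_\star$ as $\epsilon\to0$. For $q\propto w\pi_{\theta_\epsilon}$ we have $q(s_{\theta_\epsilon})=0$, and \eqref{eq:xlsi} gives
\[
\lambda\epsilon^2\Var_{\pi_{\theta_\epsilon}}(f)+O(\epsilon^3)=2\lambda\KL(q\|\pi_{\theta_\epsilon})\le\epsilon^2q(\norm{\nabla f}^2).
\]
Dividing by $\epsilon^2$ and letting $\epsilon\to0$ yields $\CP(\pi_{\theta_\star})\le1/\lambda$.

(b) Normalize so that $Z_\star=1$. Write $\pi=\pi_{\theta_\star}=\rho_{\theta_\star}$ and $B=B(\theta_\star)$, and suppose that $B>500\kappa$. Let $f$ be the eigenfunction \eqref{eq:eigen}.

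We first turn $f$ into an approximate indicator function. A median $m$ of $f$ satisfies $|m|\le1$. Thus $\pi\{(f-m)^2\}\ge1$ and, by Lemma~\ref{lem:eigen}, $\norm{f-m}_{L^4(\pi)}\le4e^{D_\star/4}$. Cauchy--Schwarz gives $\pi(|f-m|>1/2)\ge(3/64)^2e^{-D_\star}$. After changing the sign of $f$ if necessary, the set $E=\{f\ge m+1/2\}$ has $\pi(E)\ge e^{-7-D_\star}\ge e^{-12\kappa}$.

Divide $(m,m+1/2)$ into $N=\lceil e^{B/4}\rceil$ open intervals of equal length, and choose one, $U$, with $\pi(f\in U)\le1/N$. Let $\phi$ equal one where $f$ is below $U$, equal zero where $f$ is above $U$, and be affine in $f$ in between. Then $\pi(\phi=1)\ge1/2$, $\phi=0$ on $E$, and $\norm{\nabla\phi}\le2N\norm{\nabla f}$.

Next let $\Psi(\theta)=\Psi_{\phi^2}(\theta)=-\log\int\phi^2\rho_\theta$. Since $Z_\theta\le1$, we have $\Psi(\theta)\ge1-\int\phi^2\rho_\theta\ge\rho_\theta(E)>0$. As in the variational principle of \citet{Ekeland}, let $\hat\theta=\theta_\star+u$ minimize $\sqrt{\Psi(\theta)}+\frac12\sqrt\lambda\norm{\theta-\theta_\star}$. Because $\Psi(\theta_\star)\le\log2$,
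\[
\Psi(\hat\theta)\le\log2,\qquad L\norm u^2\le3\kappa,\qquad\norm{\nabla\Psi(\hat\theta)}^2\le\lambda\Psi(\hat\theta).
\]
For the probability measure $q=e^{\Psi(\hat\theta)}\phi^2\rho_{\hat\theta}$ we therefore have
\begin{align*}
\KL(q\|\pi_{\hat\theta})+\Delta(\hat\theta)&=\Psi(\hat\theta)+e^{\Psi(\hat\theta)}\textstyle\int\phi^2\log(\phi^2)\,\rho_{\hat\theta}\ge\Psi(\hat\theta)-\rho_{\hat\theta}(f\in U),\\
I(\hat\theta,q)&\le\lambda\Psi(\hat\theta)+32N^2\textstyle\int\norm{\nabla f}^2\rho_{\hat\theta}.
\end{align*}
Inserting these in \eqref{eq:xlsi},
\begin{equation}\label{eq:three}
\rho_{\hat\theta}(E)\le\Psi(\hat\theta)\le2\rho_{\hat\theta}(f\in U)+32N^2\lambda^{-1}\textstyle\int\norm{\nabla f}^2\rho_{\hat\theta}.
\end{equation}

Finally we bring each term back to $\theta_\star$ with \eqref{eq:taylor} and Lemma~\ref{lem:basic}(a). The measure $\pi(\cdot\mid E)$ has relative entropy at most $12\kappa$, so Jensen's inequality gives
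\[
\rho_{\hat\theta}(E)\ge\pi(E)\exp\{-\norm u\sqrt{24L\kappa}-L\norm u^2/2\}\ge e^{-22\kappa}.
\]
Cauchy--Schwarz gives $\rho_{\hat\theta}(f\in U)\le N^{-1/2}e^{3L\norm u^2/2}\le e^{5\kappa-B/8}$. Lemma~\ref{lem:eigen} applies with $3\kappa\le A\le2B$, and bounds the last integral in \eqref{eq:three} by $\lambda e^{-B+9\sqrt{\kappa B}}$. As $N^2\le4e^{B/2}$, we arrive at
\[
e^{-22\kappa}\le2e^{5\kappa-B/8}+128e^{9\sqrt{\kappa B}-B/2}\le130e^{-48\kappa},
\]
which is impossible for $\kappa\ge1$.
\end{proof}

We can now prove the upper bounds of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, $\lambda\CLS(\pi_\theta)\le\exp[C\kappa\{1+\Delta(\theta)\}]$ for all $\theta$. If the maximizer $\theta_\star$ is unique then, writing $\Delta=\Delta(\theta)$,
\begin{equation}\label{eq:unique}
\lambda\CLS(\pi_\theta)\le(3+D_\star/2+8\kappa^2\Delta)\exp\big(38\sqrt{D_\star\kappa\Delta}+361\kappa\Delta\big),
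\end{equation}
and $\lambda\CLS(\pi_{\theta_\star})\le\frac12\log\kappa+\frac12\log\log\kappa+C$ for $\kappa\ge8$.
\end{theorem}

\begin{proof}
By \eqref{eq:standard} and \eqref{eq:defective}, $\lambda\CLS(\pi_\theta)\le2+\{1+D(\theta)/2\}e^{B(\theta)}$. The first two claims follow from \eqref{eq:D} and Propositions~\ref{pr:path} and~\ref{pr:max}. For the last, \eqref{eq:standard}, \eqref{eq:defective2} and Proposition~\ref{pr:max}(a) give
\[
\lambda\CLS(\pi_{\theta_\star})\le1+\{1+\tfrac12\log(e\kappa/\eta)\}/(1-\eta),
\]
and we take $\eta=1/\log\kappa$.
\end{proof}

\subsection{Consequences for EM}

EM never leaves a set $\Theta_r=\{\theta:\Delta(\theta)\le r\}$ once it has entered it. On these sets the extended inequality splits exactly into two classical ones.

\begin{corollary}\label{cor:equiv}
Let Assumption~\ref{ass}(i)--(ii) hold and let $1\le r<\infty$. The following are equivalent.
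\begin{enumerate}
\item[(a)] For some $\lambda\in(0,L]$, inequality \eqref{eq:xlsi} holds whenever $\theta\in\Theta_r$.
\item[(b)] For some $\mu,\tau>0$, both $2\mu\Delta(\theta)\le\norm{\nabla\Delta(\theta)}^2$ and $\CLS(\pi_\theta)\le\tau$ hold on $\Theta_r$.
\end{enumerate}
Given (a), one may take $\mu=\lambda$ and $\tau=e^{C\kappa r}/\lambda$. Given (b), inequality \eqref{eq:xlsi} holds on $\Theta_r$ with $1/\lambda=\tau+(1+L^2\tau^2)/\mu$.
\end{corollary}

\begin{proof}
The first bound of Theorem~\ref{thm:upper} at $\theta$ uses \eqref{eq:xlsi} only at the points $\vartheta_k$, $\theta_\star$ and $\hat\theta$. These lie in $\Theta_r$, since $\Delta(\vartheta_k)\le\Delta(\theta)$ and $\Delta(\hat\theta)\le\Psi(\hat\theta)\le\log2$. Hence (a) implies (b).

The converse is the usual two-scale argument \citep{OR}. By \eqref{eq:transport}, $\norm{g(\theta)}\le\norm{q(s_\theta)}+L\tau I(q\|\pi_\theta)^{1/2}$. So $2\mu\Delta(\theta)\le(1+L^2\tau^2)I(\theta,q)$, while $2\KL(q\|\pi_\theta)\le\tau I(\theta,q)$.
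\end{proof}

The model of Appendix~\ref{app:away} shows that the equivalence fails for $r=\infty$. Next, \eqref{eq:unique} is of order $\log(2\kappa)$ as soon as $\Delta\le\kappa^{-2}$. With \eqref{eq:rate}, this shows that the later E-steps are well conditioned.

\begin{corollary}\label{cor:em}
Let Assumption~\ref{ass} hold and let the maximizer be unique. The EM iterates \eqref{eq:em} satisfy $\CLS(\pi_{\theta_k})\le C\log(2\kappa)/\lambda$ for all $k\ge\kappa\log\{\kappa^2\Delta(\theta_0)\}$.
\end{corollary}

For the earlier E-steps, the exponential dependence on $\Delta$ reflects a real computational obstacle. By a \emph{query} we mean the evaluation of $\ell$ and all its derivatives at one point.

\begin{proposition}\label{pr:hard}
Let $\epsilon\in(0,c)$ and $d\ge2$. There is a family of models with $d_\theta=1$ and $d_x=d$, and a common starting point $\theta_0$, with the following properties. Each model satisfies Assumption~\ref{ass} with $\kappa\le1+C\epsilon$, has a unique maximizer, and has $\norm{\nabla^2\ell}\le C$ and $\Delta(\theta_0)\le d/(2\epsilon^2)$. Any randomized algorithm that, on every model of the family, returns the first EM iterate $\theta_1$ with error less than $\epsilon\sqrt d/4$ with probability at least $2/3$ must make at least $e^{7d/32}/6$ queries in the worst case.
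\end{proposition}

The proof is in Appendix~\ref{app:hard}. For these models \eqref{eq:rate} says that each iteration multiplies the deficit by at most $C\epsilon$, and yet the first iteration cannot be carried out efficiently.

\section{Discussion}

\citet{CJ} rank EM ahead of its gradient-based variants by number of iterations, and caution that implementable versions need not be ranked in the same way. Our results locate the difference. With a unique maximizer, exact E-steps become well conditioned after about $\kappa\log\{\kappa^2\Delta(\theta_0)\}$ iterations, but before that they can be intractable. Their Langevin EM and gradient descent algorithms never form these early posteriors. Proposition~\ref{pr:hard} concerns the cost of following the EM trajectory; it does not say that the maximizer is hard to find.

Our bounds contain no explicit dimension, although $\Delta(\theta_0)$ will often grow with it. We have not matched the constants $c$ and $C$ in \eqref{eq:main}. For unique maximizers we have also not determined the order of $\mathsf C_{\mathrm u}(\kappa,r)$ throughout the range $\kappa^{-2}<r<8$, where \eqref{eq:unique} gives an upper bound.

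\begin{thebibliography}{99}\small
\bibitem[Agmon(1982)]{Agmon} Agmon, S. (1982). \emph{Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations}. Princeton University Press.
\bibitem[Aida and Shigekawa(1994)]{AS} Aida, S. and Shigekawa, I. (1994). Logarithmic Sobolev inequalities and spectral gaps: perturbation theory. \emph{J. Funct. Anal.} 126, 448--475.
\bibitem[Bakry et~al.(2014)]{BGL} Bakry, D., Gentil, I. and Ledoux, M. (2014). \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer.
\bibitem[Ball(1997)]{Ball} Ball, K. (1997). An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, 1--58. Cambridge University Press.
\bibitem[Caprio and Johansen(2024)]{CJ} Caprio, R. and Johansen, A.~M. (2024). Fast convergence of the Expectation Maximization algorithm under a logarithmic Sobolev inequality. arXiv:2407.17949.
\bibitem[Caprio et~al.(2025)]{CKPJ} Caprio, R., Kuntz, J., Power, S. and Johansen, A.~M. (2025). Error bounds for particle gradient descent, and extensions of the log-Sobolev and Talagrand inequalities. \emph{J. Mach. Learn. Res.} 26.
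\bibitem[Cattiaux and Guillin(2022)]{CG} Cattiaux, P. and Guillin, A. (2022). Functional inequalities for perturbed measures with applications to log-concave measures and to some Bayesian problems. \emph{Bernoulli} 28.
\bibitem[Chafa\"i and Malrieu(2010)]{CM} Chafa\"i, D. and Malrieu, F. (2010). On fine properties of mixtures with respect to concentration of measure and Sobolev type inequalities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 46, 72--96.
\bibitem[Chewi and Stromme(2024)]{CS} Chewi, S. and Stromme, A.~J. (2024). The ballistic limit of the log-Sobolev constant equals the Polyak--{\L}ojasiewicz constant. arXiv:2411.11415.
\bibitem[De Bortoli et~al.(2021)]{DB} De Bortoli, V., Durmus, A., Pereyra, M. and Vidal, A.~F. (2021). Efficient stochastic optimisation by unadjusted Langevin Monte Carlo. \emph{Stat. Comput.} 31, 29.
\bibitem[Delgadino et~al.(2026)]{DGR} Delgadino, M.~G., Gvalani, R.~S. and Rosenzweig, M. (2026). The mean-field limit of the log Sobolev constant. arXiv:2612.41399.
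\bibitem[Dempster et~al.(1977)]{DLR} Dempster, A.~P., Laird, N.~M. and Rubin, D.~B. (1977). Maximum likelihood from incomplete data via the EM algorithm. \emph{J. R. Stat. Soc. B} 39, 1--38.
\bibitem[Diaconis and Saloff-Coste(1996)]{DSC} Diaconis, P. and Saloff-Coste, L. (1996). Logarithmic Sobolev inequalities for finite Markov chains. \emph{Ann. Appl. Probab.} 6, 695--750.
\bibitem[Ekeland(1974)]{Ekeland} Ekeland, I. (1974). On the variational principle. \emph{J. Math. Anal. Appl.} 47, 324--353.
\bibitem[Ge et~al.(2018)]{GLR} Ge, R., Lee, H. and Risteski, A. (2018). Simulated tempering Langevin Monte Carlo II: an improved proof using soft Markov chain decomposition. arXiv:1812.00793.
\bibitem[Gross(2024)]{Gross} Gross, L. (2024). Invariance of intrinsic hypercontractivity under perturbation of Schr\"odinger operators. arXiv:2412.20282.
\bibitem[Madras and Randall(2002)]{MR} Madras, N. and Randall, D. (2002). Markov chain decomposition for convergence rate analysis. \emph{Ann. Appl. Probab.} 12, 581--606.
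\bibitem[Monmarch\'e(2026)]{Mon} Monmarch\'e, P. (2026). Equivalence between $N$-particle log-Sobolev inequalities and non-linear {\L}ojasiewicz inequalities for a class of mean field systems. arXiv:2609.06574.
\bibitem[Neal and Hinton(1998)]{NH} Neal, R.~M. and Hinton, G.~E. (1998). A view of the EM algorithm that justifies incremental, sparse, and other variants. In \emph{Learning in Graphical Models}, 355--368. Kluwer.
\bibitem[Otto and Reznikoff(2007)]{OR} Otto, F. and Reznikoff, M.~G. (2007). A new criterion for the logarithmic Sobolev inequality and two applications. \emph{J. Funct. Anal.} 243, 121--157.
\bibitem[Otto and Villani(2000)]{OV} Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.} 173, 361--400.
\bibitem[Sharrock and Akyildiz(2026)]{SA} Sharrock, L. and Akyildiz, \"O.~D. (2026). Posterior connections: a geometric framework for maximum marginal likelihood estimation. arXiv:2612.07249.
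\bibitem[Vempala and Wibisono(2019)]{VW} Vempala, S. and Wibisono, A. (2019). Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. \emph{Adv. Neural Inf. Process. Syst.} 32.
\end{thebibliography}

\appendix

\section{Proof of the lower bounds in Theorem~\ref{thm:main}}\label{app:lower}

Let $\varphi$ be the standard normal density. Fix a smooth non-decreasing $S$ with $S=0$ on $(-\infty,0]$ and $S=1$ on $[1,\infty)$, and put $\chi(t)=tS(2-|t|)$. Thus $\chi(t)=t$ for $|t|\le1$ and $\chi(t)=0$ for $|t|\ge2$. Below, $n$ is a large integer.

All our models have smooth $\ell$ with bounded Hessian. By truncation and mollification, it suffices to verify \eqref{eq:xlsi} for $q=f^2\pi_\theta$ with $f\in C_c^\infty$. We abbreviate $I=I(q\|\pi_\theta)$.

\subsection{Away from the maximizer}\label{app:away}

We raise a barrier in the middle of a Gaussian as $\theta$ grows. Let
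\[
\rho_\theta(x)=\varphi(x)e^{-\theta^2/2-W(\theta,x)},\qquad W(\theta,x)=n\theta^2S(\theta-1)S(2-2|x|/\theta),
\]
with $W=0$ for $\theta\le1$. The unique maximizer is $0$, and $Z_\star=1$. The function $\theta^2S(2-2|x|/\theta)$ is homogeneous of degree two and vanishes for $|x|\ge\theta$, so $\norm{\nabla^2\ell}\le Cn$.

We claim that \eqref{eq:xlsi} holds with $\lambda=1/20$. For $\theta\le1$ this is the Gaussian log-Sobolev inequality. For $\theta>1$ we have $\partial_\theta W\ge2W/\theta$, so $q(s_\theta)^2\ge\theta^2+4q(W)$. Write $q'=(\sigma-x-\partial_xW)q$, where $q(\sigma^2)=I$. Integrate this identity against $\xi(x)=\operatorname{sgn}(x)(|x|-\theta)_+$. Since $\xi\partial_xW=0$ and $x\xi\ge\xi^2$, we get $q(\xi^2)\le1+\{Iq(\xi^2)\}^{1/2}$. Hence $q(\xi^2)\le2+I$ and
\[
m:=q(x^2)\le2\theta^2+4+2I.
\]
For $x\ge0$ we have $\partial_xW\le0$, so $q(x)=-\int_x^\infty q'\le\sqrt I+\sqrt m$. The same bound holds for $x\le0$. Therefore
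\[
\KL(q\|\varphi)\le\log(\sqrt I+\sqrt m)+\tfrac12m+1\le I+\tfrac32m+\tfrac12\le4I+3\theta^2+\tfrac{13}2 ,
\]
and the claim follows from
\[
\KL(q\|\pi_\theta)+\Delta(\theta)=\KL(q\|\varphi)+\tfrac12\theta^2+q(W)\le4I+10\theta^2+q(W)\le10I(\theta,q).
\]

Now let $\theta\ge2$. The set $\{|x|\ge\theta\}$, on which $W=0$, has Gaussian measure at least $2\varphi(\theta+1)\ge e^{-3\theta^2/2}$. So $\Delta(\theta)\le2\theta^2$. On $[-1,1]$ we have $W=n\theta^2$, and the odd test function $\max\{-1,\min(x,1)\}$ gives $\CP(\pi_\theta)\ge e^{(n-3/2)\theta^2}$. Taking $\theta=\sqrt{r/2}$ and $n=\lfloor c\kappa\rfloor$ proves the lower bound in \eqref{eq:main} for $r\ge8$, for both $\mathsf C$ and $\mathsf C_{\mathrm u}$.

\subsection{Identities for mixtures}

The remaining models are mixtures $\pi=p_0\mu_0+p_1\mu_1$ with $p_1=p=1-p_0$ and $\CLS(\mu_i)\le2$. For $q=f^2\pi$, put $a_i=p_i\mu_i(f^2)$, $a=a_1$, $q_i=f^2\mu_i/\mu_i(f^2)$ and $I_i=I(q_i\|\mu_i)$. Let $\kl(a,p)$ be the relative entropy of the corresponding Bernoulli laws. Direct computation gives $I=a_0I_0+a_1I_1$ and $\KL(q\|\pi)=\kl(a,p)+\sum_ia_i\KL(q_i\|\mu_i)$. Hence
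\begin{equation}\label{eq:mixKL}
\kl(a,p)\le\KL(q\|\pi)\le\kl(a,p)+I,\qquad\text{and also}\quad\kl(a,p)\le\frac{(a-p)^2}{p(1-p)} .
\end{equation}
If the weights and components depend on a scalar $t$, then
\begin{equation}\label{eq:mixscore}
q(\partial_t\log\pi)=\frac{\partial_tp}{p(1-p)}(a-p)+\sum_ia_i\,q_i(\partial_t\log\mu_i).
\end{equation}
With $\ell_i=\log(p_i\mu_i)$ and $\omega_i=p_i\mu_i/\pi$, derivatives in any variables satisfy
\begin{equation}\label{eq:mixhess}
\nabla\log\pi=\sum_i\omega_i\nabla\ell_i,\qquad\nabla^2\log\pi=\sum_i\omega_i\nabla^2\ell_i+\omega_0\omega_1(\nabla\ell_1-\nabla\ell_0)^{\otimes2}.
\end{equation}

\subsection{A maximizer that is not unique}

Here the parameter moves mass between two modes without changing the likelihood. Let $J$ be the convolution of $z\mapsto z_+^2/2$ with a smooth even density supported in $[-1,1]$. Then $J\ge z_+^2/2$, $0\le J''\le1$, $J=0$ for $z\le-1$, $J'(z)=z$ for $z\ge1$, and $(J')^2-2J$ is bounded. For $b\in[0,1]$ define probability densities
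\[
\mu_1(x)=c_b\,\varphi(x)e^{-J(n(b-x))},\qquad\mu_0(x)=\mu_1(-x).
\]
We have $1\le c_b\le C$, and $\CLS(\mu_i)\le1$ by the Bakry--\'Emery criterion. The substitution $x=y+b$ shows that the first two derivatives of $\log c_b$ are $\mu_1(x)$, the mean of $\mu_1$, and $1-\Var_{\mu_1}(x)$. Both are bounded. Let
\[
\rho_\theta=(1-p)\mu_0+p\mu_1,\qquad b=S(2-|\theta|),\qquad p=\tfrac12+\tfrac14\tanh\theta .
\]
Then $Z_\theta=1$ for all $\theta$.

We first check \eqref{eq:xlsi}. For $|\theta|\ge2$ we have $b=0$ and $c\le\pi_\theta/\varphi\le C$, so the Holley--Stroock lemma applies. For $|\theta|\le2$, let $\bar x$ be the mean of $\mu_1$, so that $\partial_b\log\mu_1=\bar x-x-\partial_x\log\mu_1$. We have $|q_1(x-\bar x)|\le\sqrt{I_1}$ by \eqref{eq:transport}, and $|q_1(\partial_x\log\mu_1)|\le\sqrt{I_1}$ because $\int q_1'=0$. The component $\mu_0$ is symmetric. As $\partial_\theta p\ge c$, equation \eqref{eq:mixscore} gives $|a-p|\le C\{|q(s_\theta)|+\sqrt I\}$. By \eqref{eq:mixKL}, inequality \eqref{eq:xlsi} holds with $\lambda=c$.

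Next we show that $L\le Cn^2$. By symmetry take $x\ge0$. Put $z_0=n(b+x)$, $z_1=n(b-x)$, $j_i=J'(z_i)$ and $\Lambda=J(z_0)-J(z_1)\ge0$. Then $0\le j_1\le\min(j_0,n)$, $\omega_0\le3e^{-\Lambda}$, and $(j_0-j_1)^2\le j_0^2-j_1^2\le2\Lambda+C$. Consequently
\[
\omega_0(j_0-j_1)^2\le\omega_0(j_0^2-j_1^2)\le C,\qquad\omega_0(j_0+j_1)^2\le Cn^2 .
\]
The derivatives of $\ell_1-\ell_0$ in $b$, $x$ and $p$ are $n(j_0-j_1)$, $n(j_0+j_1)$ and $1/\{p(1-p)\}$. By \eqref{eq:mixhess}, all first and second derivatives of $\ell$ that involve $b$ or $p$ are at most $Cn^2$ in absolute value, and $|\partial_x^2\ell|\le Cn^4$. The chain rule gives $L\le Cn^2$.

At $\theta=0$ the posterior is even, with density at most $Ce^{-n^2/8}$ on $[-1/2,1/2]$. The test function $\max\{-1,\min(2x,1)\}$ gives $\CP(\pi_0)\ge ce^{n^2/8}$. Taking $n=\lfloor c\sqrt\kappa\rfloor$ yields $\mathsf C(\kappa,0)\ge e^{c\kappa}$. This proves the lower bound in \eqref{eq:main} for $r\le8$.

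\subsection{A unique maximizer}

A rare mode of mass $p$ can make $\CLS/\CP$ about $\frac12\log(1/p)$ \citep{DSC,CM}. We embed such a measure in a model where the barrier falls before the mass of the rare mode has changed appreciably. The constant $\lambda$ then matches the spectral gap. All $o(1)$ terms are uniform as $n\to\infty$.

Put $p=e^{-3n^2/2}$, $p_t=p\{1+n^{-2}\chi(t)\}$ and $\zeta(t)=S(2-2|t|)$. Let $\nu_t=(1-p_t)\mu_0+p_t\mu_1$, where
\[
\mu_0(x)=\varphi(x+2n),\qquad\mu_1(x)=c_t\,\varphi(x-n)\exp\{-n\zeta(t)S(2-3x/n)\}.
\]
The normalizing constant is $c_t=1+o(1)$. The Bakry--\'Emery criterion gives $\CLS(\mu_i)\le2$. The function $\partial_t\log\mu_1$ is centred under $\mu_1$, is $C$-Lipschitz in $x$, and vanishes for $|t|\ge1$.

\emph{The spectral gap.} Let $\gamma_t=1/\CP(\nu_t)$ and $O_t=\int\min\{(1-p_t)\mu_0,p_t\mu_1\}$. Up to factors $1+o(1)$, the first function in the minimum is $e^{-2n^2}\varphi(x)e^{-2nx}$, and for $x\le n/3$ the second is $e^{-2n^2}\varphi(x)e^{nx-n\zeta(t)}$. Splitting the integral at $x=\zeta(t)/3$ shows that $O_t$ is of order $n^{-1}e^{-2n^2-2n\zeta(t)/3}$.

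As in \citet{MR}, this overlap controls the gap. For any $f$, the average of the within-component variances is at most $2\E_{\nu_t}(f)$, and $O_t\{\mu_1(f)-\mu_0(f)\}^2$ is at most twice that average. Hence $1/\gamma_t\le2+4p_t/O_t$. Conversely, $|\omega_1'|\le4n\omega_0\omega_1$ and $\nu_t(\omega_0\omega_1)\le O_t$. Thus $\E_{\nu_t}(\omega_1)\le16n^2O_t$ and $\Var_{\nu_t}(\omega_1)\ge p_t(1-p_t)-O_t\ge p/2$. Together these give
\[
\log\gamma_t=-n^2/2-2n\zeta(t)/3+O(\log n).
\]
Let $\gamma=\inf_t\gamma_t$, so that $\gamma_t\ge e^{n/2}\gamma$ for $|t|\ge1$. Choose $t_\star$, and $f_\star$ with mean zero and unit variance under $\nu_{t_\star}$, such that $\E_{\nu_{t_\star}}(f_\star)\le(1+1/n)\gamma$. Necessarily $|t_\star|<1$.

\emph{The model.} Let $\delta^2=pn^{-6}/\gamma\le1$ and $t=\theta/\delta$, and set
\[
\rho_\theta=e^{-\Delta}\nu_t,\qquad\Delta=\tfrac12pn^{-3}(t-t_\star)^2 .
\]
The unique maximizer is $\theta_\star=\delta t_\star$. In the variables $(t,x)$ we have $\norm{\nabla^2\ell_i}\le Cn^2$ and $\norm{\nabla\ell_1-\nabla\ell_0}\le Cn$. By \eqref{eq:mixhess}, $L\le Cn^2/\delta^2=Cn^8\gamma/p$.

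\emph{The extended inequality.} We claim that \eqref{eq:xlsi} holds with $\lambda=\{1-o(1)\}\gamma$. Put $u=I/\gamma$, $v=q(s_\theta)^2/\gamma$, $k=\kl(a,p_t)$ and $z=|a-p_t|$. Since $\gamma=o(1)$, by \eqref{eq:mixKL} it suffices to prove
\begin{equation}\label{eq:goal}
\Delta\le C(u+v)/n,\qquad2k\le\{1+o(1)\}(u+v).
\end{equation}
Let
\[
V=\big\{\sqrt{a(1-p_t)}-\sqrt{p_t(1-a)}\big\}^2=1-\big\{\sqrt{ap_t}+\sqrt{(1-a)(1-p_t)}\big\}^2 .
\]
Cauchy--Schwarz in each component gives $V\le\Var_{\nu_t}(f)$. We therefore have
\begin{equation}\label{eq:V}
4V\le\gamma u/\gamma_t\le u,\qquad V\le z\le V+2\sqrt{p_tV},\qquad k\le\{2+\log(1/p_t)\}V\le2n^2V .
\end{equation}
The middle pair follows by factorizing $a-p_t=a(1-p_t)-p_t(1-a)$ as a difference of squares. The last bound is Rothaus' lemma on the two-point space. By \eqref{eq:mixscore},
\begin{equation}\label{eq:G}
\delta\,q(s_\theta)=\{1+o(1)\}n^{-2}\chi'(t)(a-p_t)+R-pn^{-3}(t-t_\star),\qquad R:=a\,q_1(\partial_t\log\mu_1).
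\end{equation}
The left-hand side has absolute value $n^{-3}\sqrt{pv}$. By \eqref{eq:V} and \eqref{eq:transport},
\[
z\le C(\sqrt{pu}+u),\qquad|R|\le C\sqrt{aI}\le C\sqrt\gamma\,(\sqrt{pu}+u).
\]

The first two terms on the right of \eqref{eq:G} vanish unless $|t-t_\star|\le3$. Multiplying \eqref{eq:G} by $t-t_\star$ thus gives
\[
2\Delta\le\sqrt{2\Delta}\,\big(\sqrt{v/n^3}+C\sqrt{u/n}\big)+Cu/n^2,
\]
which implies the first part of \eqref{eq:goal}.

For the second part we may assume $2k>u+v$. By \eqref{eq:V}, $2k\le n^2\gamma u/\gamma_t$. This forces $|t|<1$, so $\chi'(t)=1$. By \eqref{eq:mixKL} and \eqref{eq:V}, $u+v<2k\le\min(4z^2/p,\,4n^2z)$. Hence $\sqrt{pv}\le2z$ and $|R|\le C\sqrt\gamma\,n^2z$, and \eqref{eq:G} gives
\[
\{1+o(1)\}z\le2z/n+C\sqrt\gamma\,n^4z+2p/n .
\]
So $z\le3p/n$. In this range both $2k$ and $4V$ equal $\{1+o(1)\}z^2/p$. As $4V\le u$, this proves \eqref{eq:goal}.

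\emph{The log-Sobolev constant.} Take $t=t_\star$ and $q=f_\star^2\nu_t$. The within-component part of the variance of $f_\star$ is at most $4\gamma=o(1)$, and the remaining part is $p_t\mu_1(f_\star)^2/(1-p_t)$. Hence $a\ge p_t\mu_1(f_\star)^2=1-o(1)$. By \eqref{eq:mixKL}, $\KL(q\|\nu_t)\ge a\log(1/p_t)-\log2$, while $I\le4(1+1/n)\gamma$. Therefore
\[
\lambda\CLS(\pi_{\theta_\star})\ge\{\tfrac12-o(1)\}\log(1/p),\qquad L/\lambda\le Cn^8/p .
\]
Given $\kappa$, take the largest $n$ with $Cn^8e^{3n^2/2}\le\kappa$. Then $\log(1/p)=\{1-o(1)\}\log\kappa$, which proves the lower bound in \eqref{eq:main2}. This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Proof of Proposition~\ref{pr:hard}}\label{app:hard}

We hide a mode in a random direction, a familiar device in lower bounds for sampling \citep[e.g.][]{GLR}. Let $\varphi$ now be the standard normal density on $\R^d$. For a unit vector $v$, let $b_v(x)=9d\,S(3-\norm{x/\sqrt d-4v})$. The family consists of the models
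\[
\rho_\theta(x)=\varphi(x)e^{-\theta^2/2+P(\theta,x)},\qquad P(\theta,x)=\chi(\epsilon\theta/\sqrt d)H(x),
\]
with $H=0$ or $H=b_v-b_{-v}$. In each case $\varphi(H)=0$, $|H|\le9d$, $\norm{\nabla H}\le C\sqrt d$ and $\norm{\nabla^2H}\le C$. Hence $\norm{\nabla^2\ell}\le C$ and $L\le1+C\epsilon$.

Let $K=\KL(q\|\varphi)$. By \eqref{eq:transport}, $|q(H)|\le C\sqrt{dK}$. Since $|\chi(t)|\le|t|$, it follows that
\[
|q(P)|\le C\epsilon|\theta|\sqrt K,\qquad|q(\partial_\theta P)|\le C\epsilon\sqrt K,\qquad\norm{\nabla_xP}\le C\epsilon|\theta| .
\]
So $2F(\theta,q)=\theta^2+2K-2q(P)$ lies within a factor $1\pm C\epsilon$ of $\theta^2+2K$. In particular $0$ is the unique maximizer and $Z_\star=1$. By the triangle inequality and the Gaussian log-Sobolev inequality,
\[
I(\theta,q)^{1/2}\ge\{\theta^2+I(q\|\varphi)\}^{1/2}-C\epsilon(\theta^2+2K)^{1/2}\ge(1-C\epsilon)(\theta^2+2K)^{1/2}.
\]
Thus \eqref{eq:xlsi} holds with $\lambda=1-C\epsilon$.

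Take $\theta_0=\sqrt d/\epsilon$. Then $\pi_{\theta_0}\propto\varphi e^H$, and $\Delta(\theta_0)\le\theta_0^2/2$ by Jensen's inequality. The M-step maximizes $-\theta^2/2+\chi(\epsilon\theta/\sqrt d)\bar H$, where $\bar H=\pi_{\theta_0}(H)$. Non-negativity of $\KL(\pi_{\theta_0}\|\varphi)$ gives $\bar H\ge\log\varphi(e^H)\ge0$. As $\chi(t)\le t_+$, with equality on $[0,1]$, we get $\theta_1=\epsilon\bar H/\sqrt d$ provided $9\epsilon^2\le1$.

If $H=0$ then $\theta_1=0$. Otherwise $H=9d$ on the ball of radius $2\sqrt d$ about $4\sqrt d\,v$, whose Gaussian measure is at least $e^{-8d}\varphi(\norm x\le2\sqrt d)\ge\frac34e^{-8d}$. Then $\bar H\ge d-\log(4/3)\ge d/2$, so $\theta_1\ge\epsilon\sqrt d/2$. A successful algorithm must therefore distinguish the two cases.

A query at $(\theta,x)$ receives the same answer in both cases unless $\norm{x/\sqrt d\pm4v}\le3$ for one of the signs. This requires $x\ne0$ and $|\ip xv|\ge(\sqrt7/4)\norm x$. For $v$ uniform on the sphere, that event has probability at most $2e^{-7d/32}$ \citep[Lemma 2.2]{Ball}. Run an algorithm that makes at most $Q$ queries on $H=0$ and on $H=b_v-b_{-v}$, with the same internal randomness. The queries in the first run are independent of $v$, so the outputs differ with probability at most $2Qe^{-7d/32}$. Success on both models requires this probability to be at least $1/3$. Hence $Q\ge e^{7d/32}/6$.\qed

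\end{document}
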